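# Lower bounds for computing the Tukey median in fixed dimension $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tukey median of $n$ points in $\mathbb R^p$ is the barycenter of their deepest Tukey region. Some point of this region can be found in expected time $O(n^{p-1})$, whereas the barycenter is usually obtained by constructing the region, in time $n^{O(p^2)}$. We prove worst-case lower bounds whose exponents are also quadratic in $p$. They hold for every fixed $p\ge3$ and for data in general position. Under the randomized Strong Exponential Time Hypothesis, locating the median of integer data with $O(\log n)$-bit coordinates to within distance $1$ requires time $n^{(p-1)\lfloor (p+1)/3\rfloor-o(1)}$. For $p=5$ this exponent, $8$, is optimal. Under the same hypothesis, if the permitted error is $n^{-t}$ times the diameter of the deepest region and $t\ge p$, the best exponent has order $\min\{t,p^2\}$. Without any hypothesis, the exact median of rational data with $O(\log n)$-bit coordinates can have $\Omega(n^{(p-1)\lfloor p/2\rfloor}\log n)$ bits. For $p\ge4$ this determines the worst-case cost of exact computation up to logarithmic factors.

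## 1 Introduction

Tukey (1975) measured how central a point $x$ is among data $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^p$ by its *depth*
$$d(x)=\frac1n\min_{u\ne0}\#\{j: u^\top x_j\ge u^\top x\}.$$
The points of depth at least $\kappa$ form the *Tukey region* $\mathcal D(\kappa)$. We write $D_k=\mathcal D(k/n)$. By the separation theorem,
$$D_k=\bigcap_{S\subset\mathcal X,\ \#S=k-1}\operatorname{conv}(\mathcal X\setminus S),\tag{1}$$
so the regions are nested polytopes. The last non-empty one is the *median set* $M$. Its barycenter, taken within its affine hull, is the *Tukey median* (Donoho, 1982), a robust and affine equivariant estimator of location.

Rousseeuw and Ruts (1998) computed this median in the plane. Liu, Mosler and Mozharovskyi (2019), hereafter LMM, treated $p>2$. Their procedure finds the deepest level by bisection, constructs $M$, and averages over a triangulation. Fojtík et al. (2022) showed that the faster of LMM's two hyperplane searches can miss facets, and gave an exact variant.

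LMM also proved that a region has $O(n^{p-1})$ facets. It therefore has $O(n^{(p-1)\lfloor p/2\rfloor})$ faces (Kaplan, Sharir and Stemmer, 2020). In LMM's experiments the passage from hyperplanes to the polytope is costly from dimension five on, and from dimension seven on it never finishes within an hour.

If any point of $M$ is acceptable, the task is much cheaper: expected time $O(n^{p-1})$ suffices for $p\ge3$ (Chan, 2004; Chan, Har-Peled and Jones, 2022). For $p=3$ a whole region can be built with nearly as few arithmetic operations (Agarwal, Sharir and Welzl, 2008; Oh and Ahn, 2019). In higher dimensions, Kaplan et al. (2020) avoid building the regions by estimating their volumes from random samples.

This raises the question whether the median itself, which consists of only $p$ numbers, can be computed accurately in time $n^{O(p)}$. Counting faces cannot answer it, since a product of polygons has many vertices and an easily computed barycenter. The hardness results known to us do not answer it either. They concern unbounded dimension (Johnson and Preparata, 1978; Dyer and Frieze, 1988; Rademacher, 2007), or they give exponents linear in the dimension for other polytope problems (Knauer, König and Werner, 2015).

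We give a negative answer under the Strong Exponential Time Hypothesis (SETH). Put
$$e_-=(p-1)\lfloor (p+1)/3\rfloor,\qquad e_+=(p-1)\lfloor p/2\rfloor .$$
The main result, Theorem 1, concerns integer data with $O(\log n)$-bit coordinates. Under SETH, finding the median to within distance $1$, that is, to the precision of the data, needs an exponent of at least $e_-$ in the worst case. A similar bound holds for the volume and barycenter of $\mathcal D(\kappa)$ at a fixed level $\kappa<1/2$.

The second result, Theorem 2, is unconditional. For rational data, merely writing down the exact median can take $\Omega(n^{e_+}\log n)$ bits. For $p\ge4$ the exact median can be computed with exponent $e_+$. The exponents compare as follows.

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| some deepest point (known upper bound) | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| median within distance 1 (lower bound under SETH) | 2 | 3 | 8 | 10 | 12 | 21 | 24 |
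| exact median (unconditional lower bound) | 2 | 6 | 8 | 15 | 18 | 28 | 32 |

Both theorems rest on one construction. It shows that certain polytopes with about $n^{p-1}$ facets are, up to scaling and a negligible error, median sets of only $n$ points. Section 2 gives this construction. Section 3 encodes Boolean formulas in the barycenters of such polytopes, and Section 4 treats the exact median. Section 5 supplies upper bounds and the resulting trade-off between time and accuracy. Section 6 concludes.

We fix some notation. Throughout, $p\ge3$ is fixed and implied constants may depend on it. Data are in *general position* if no hyperplane contains $p+1$ of them. We write $\operatorname{bar}K$ for the barycenter of $K$, and $\operatorname{med}\mathcal X=\operatorname{bar}M$. Our running times count bit operations on a random access machine. We use SETH (Impagliazzo and Paturi, 2001) in its randomized form: for each $\eta>0$ there is a $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas with $V$ variables in time $O(2^{(1-\eta)V})$.

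## 2 A construction of median sets

For $i=(i_1,\dots,i_{p-1})$ let $\hat\imath=(1,i_1,\dots,i_{p-1})^\top$. A *quadratic family of range $q$* is a system of inequalities
$$(A\hat\imath)^\top x\le Q(i),\qquad i\in\{0,\dots,q-1\}^{p-1},$$
where $A$ is a $p\times p$ matrix and $Q$ is a polynomial of degree at most two.

A single inequality is such a family. So is a system
$$(a+c\,a')^\top x\le\gamma_0+\gamma_1c+\gamma_2c^2\tag{2}$$
in which $c$ runs through an arithmetic progression of length $q^{p-1}$. To see this, write the position of $c$ in the progression in base $q$.

**Proposition 1.** *Let $K\subset\mathbb R^p$ be a bounded set defined by $F$ quadratic families of range $q$. Suppose that all coefficients are integers of absolute value at most $H\in\mathbb N$, and that all right-hand sides are positive. Let $n$ be even, with $6pFq\le n\le H$, and put $k=n/2-p+1$.*

*Then one can compute, in time $n(\log H)^{O(1)}$, a number $\Delta\ge H$ and $n$ points of $\mathbb Z^p$ in general position, with coordinates of $O(\log H)$ bits, such that $M=D_k$ and*
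$$(1-1/H)\,\Delta K\subset D_k\subset(1+1/H)\,\Delta K.\tag{3}$$

The data will consist of $n/2$ nearly antipodal pairs. A halfspace with fewer than $k$ points must miss $p$ pairs entirely. If its boundary passes near the origin, this forces those pairs to lie almost in one hyperplane. We arrange exactly one such coincidence for each inequality of $K$. The coincidences come from the curve $(1,\xi,\dots,\xi^{p-2},\xi^p)$, which Erickson (1999) used in lower bounds for degeneracy testing.

**Proof:** We choose parameters $\varepsilon,\omega,\delta,\omega'$ in this order. Each has the form $H^{-C}$, with an integer $C$ that is sufficiently large in terms of $p$ and the earlier exponents.

Call a rational number *short* if its numerator and denominator are at most $H^{O(1)}$ in absolute value. A bounded number of arithmetic operations keeps numbers short, and a non-zero short number has absolute value at least $H^{-O(1)}$. We write $O^*(\varepsilon)$ for a quantity bounded by $\varepsilon H^{O(1)}$, where the exponent does not depend on the choice of $\varepsilon$ or of later parameters. We use $O^*(\delta)$ in the same way. By Cramer's rule, $K$ lies in a ball of radius $H^{O(1)}$ about the origin.

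*Step 1: vectors with prescribed dependencies.* Let $\rho_a=(p+1)^a$ for $1\le a<p$, and $\rho_p=-\sum_{a<p}\rho_a$. A sum of $p$ of these numbers, repetitions allowed, vanishes only if each occurs once. Indeed, the multiplicities $n_a$ satisfy $\sum_{a<p}(n_a-n_p)(p+1)^a=0$ with $|n_a-n_p|\le p$, so they are all equal.

Form $p$ clusters of nodes,
$$\xi_{a,j}=\rho_a+\varepsilon j\quad(a<p,\ 0\le j<q),\qquad \xi_{p,j}=\rho_p-\varepsilon j\quad\bigl(0\le j\le(p-1)(q-1)\bigr).$$
Then $p$ nodes sum to zero exactly when they are $\xi_{1,i_1},\dots,\xi_{p,i_p}$ with $i_p=i_1+\dots+i_{p-1}$.

Let $\mathcal P$ be the space of polynomials in $T$ of degree at most $p$ with no term $T^{p-1}$. Put $P_*(T)=\prod_a(T-\rho_a)$. The map
$$z(P)=\Bigl(\text{coefficient of }T^p,\ -\frac{P(\rho_1)}{\varepsilon P_*'(\rho_1)},\dots,-\frac{P(\rho_{p-1})}{\varepsilon P_*'(\rho_{p-1})}\Bigr)^{\!\top}$$
is an isomorphism from $\mathcal P$ to $\mathbb R^p$. Define vectors $\bar v_{a,j}$ by
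$$z(P)^\top\bar v_{a,j}=\operatorname{sign}(P_*'(\rho_a))\,P(\xi_{a,j})\qquad\text{for all }P\in\mathcal P.$$
Any $p-1$ of them are linearly independent, because $\mathcal P$ contains all polynomials of degree at most $p-2$. A set of $p$ of them is dependent exactly when the monic polynomial with these nodes as roots lies in $\mathcal P$, that is, when the nodes sum to zero.

For $i\in\{0,\dots,q-1\}^{p-1}$ and $i_p$ as above, put $P_i=\prod_a(T-\xi_{a,i_a})$ and $z_i=z(P_i)$. The vector $z_i$ is orthogonal to the $p$ vectors $\bar v_{a,i_a}$. Its first coordinate is $1$, and
$$z_i=\hat\imath+O^*(\varepsilon).$$
For $P\in\mathcal P$, the remainder of $P$ modulo $P_i$ has no term $T^{p-1}$. Lagrange interpolation thus gives $\sum_aP(\xi_{a,i_a})/P_i'(\xi_{a,i_a})=0$. Hence
$$\sum_a\lambda_{i,a}\,\bar v_{a,i_a}=0,\tag{4}$$
where the weights $\lambda_{i,a}$ are proportional to $1/|P_i'(\xi_{a,i_a})|$ and sum to one. Moreover, $\lambda_{i,a}=\lambda_a+O^*(\varepsilon)$ for positive rationals $\lambda_a$ that depend only on $p$.

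*Step 2: the right-hand sides.* For a given family write $Q(i)=Q(0)+\sum_{a<p}i_a\,g_a^\top\hat\imath$ with integer vectors $g_a$. With $e_1$ the first unit vector, put
$$\bar w_{a,j}=j\,g_a/\lambda_a\quad(a<p),\qquad \bar w_{p,j}=Q(0)\,e_1/\lambda_p .$$
Then
$$\sum_a\lambda_{i,a}\,z_i^\top\bar w_{a,i_a}=Q(i)+O^*(\varepsilon).\tag{5}$$
Choose an integer $R=H^{O(1)}$ that exceeds, by at least $2$, all numbers $|z_i^\top\bar w_{a,j}|$ and all $|(A\hat\imath)^\top x|$ with $x\in K$, for all families.

*Step 3: combining the families.* For each family $f=1,\dots,F$, with matrix $A_f$, take a copy of the vectors $\bar v_{a,j}$ and call it group $f$. These groups have at most $2pFq$ vectors in all. Add a group $0$ of vectors $(1,j,\dots,j^{p-1})^\top$, $j=1,2,\dots$, so that the total is $n/2$. Group $0$ has at least $p$ vectors, and any $p$ of them are independent. Put $A_0=0$.

We claim that there are invertible matrices $B_f$ with short entries and $\|B_f-A_f\|\le\varepsilon$ that have the following property. After each $\bar v$ in group $f$ is replaced by $v=B_f^{-\top}\bar v$, any $p$ vectors that are not all from one group are independent.

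To find them, write $B_f=A_f+\sum_{l=0}^{p-1}f^{\,l}G_l$ and regard the $p^3$ entries of the matrices $G_l$ as variables. After clearing the denominators $\det B_f$, each requirement says that a polynomial of degree less than $p^2$ with short coefficients does not vanish.

None of these polynomials is identically zero. Any $p$ of the $B_f$ can be given arbitrary values, and a mixed set contains at most $p-1$ vectors from each group. Its parts can therefore be mapped onto disjoint parts of a basis.

Now substitute $\omega^{p^{2l}}$, $0\le l<p^3$, for the variables. This gives non-zero polynomials in $\omega$ of bounded degree with short coefficients. Their non-zero roots have absolute value at least $H^{-O(1)}$, so a sufficiently small $\omega$ proves the claim.

The dependent $p$-sets $I$ now correspond exactly to the pairs $(f,i)$ with $f\ge1$. To each vector $v$ of such a group attach
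$$w_v^+=B_f^{-\top}\bar w,\qquad w_v^-=-R\,B_f^{-\top}e_1,$$
where $\bar w$ has the same indices as $\bar v$. For $I$ corresponding to $(f,i)$, denote the weights in (4) by $\lambda_v$, $v\in I$, and put
$$u_I=B_fz_i,\qquad h_I=\sum_{v\in I}\lambda_v\,u_I^\top w_v^+ .$$
The vector $u_I$ is orthogonal to the members of $I$ and to no other $v$. By Step 1 and (5),
$$u_I=A_f\hat\imath+O^*(\varepsilon),\qquad h_I=Q_f(i)+O^*(\varepsilon),\qquad u_I^\top w_v^-=-R\quad(v\in I).\tag{6}$$
In particular $h_I\ge1/2$.

In group $0$ select $p-1$ vectors, and a non-zero vector $u_0$ with short entries that is orthogonal to them. It is orthogonal to no other $v$. Give the selected vectors $w_v^+=w_v^-=w_0$, where $w_0$ has short entries and $u_0^\top w_0\ge1+\max_{x\in2K}u_0^\top x$. Give the rest of group $0$ the displacements $w_v^\pm=0$.

*Step 4: the data.* Take any $n$ points with
$$\|y_v^\pm-(\pm v+\delta w_v^\pm)\|\le\delta^2.\tag{7}$$
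We prove three statements about their regions.

**(a)** $D_k\subset(1+1/H)\delta K$.

Let $I$ be dependent. By (4) and the definition of $h_I$, the equations $\tilde u^\top v=h_I-u_I^\top w_v^+$, $v\in I$, have a solution $\tilde u$ with short entries. Put $u=u_I+\delta\tilde u$. For $v\in I$,
$$u^\top y_v^+=\delta h_I+O^*(\delta^2),\qquad u^\top y_v^-=\delta\,(u_I^\top w_v^+-h_I-R)+O^*(\delta^2)<0 .$$
For $v\notin I$ we have $u^\top y_v^\pm=\pm u_I^\top v+O^*(\delta)$, and $u_I^\top v$ is short and non-zero.

So a halfspace $\{y:u^\top y\ge\delta h_I+\delta^2H^{O(1)}\}$ misses the pairs of $I$ and contains exactly one point of every other pair. It contains $k-1$ points and is therefore disjoint from $D_k$.

By (6), every $x$ with $\delta x\in D_k$ thus satisfies each inequality of $K$ up to an error $\zeta(1+\|x\|)$, where $\zeta=O^*(\varepsilon)+O^*(\delta)$. Let $\sigma\ge0$ be minimal with $x\in\sigma K$. The right-hand sides are at least $1$, so $\sigma\le1+\zeta(1+\sigma H^{O(1)})$, where the last factor bounds the radius of $K$. This gives $\sigma\le1+1/H$.

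**(b)** $(1-1/H)\delta K\subset D_k$.

Let $x\in(1-1/H)K$. Suppose that for some unit vector $u$ the halfspace $\{y:u^\top y\ge\delta u^\top x\}$ contains fewer than $k$ points. Then it misses both $y_v^+$ and $y_v^-$ for all $v$ in some $p$-set $I$, so $u^\top v=O^*(\delta)$ for $v\in I$.

The determinant of $I$ is short, so it must vanish. Any $p-1$ members of $I$ are independent. After a positive rescaling of $u$ we therefore have $u=\pm u_I+O^*(\delta)$.

If the sign is positive, average the inequalities $u^\top y_v^+<\delta u^\top x$ with the weights $\lambda_v$. By (4) we get $h_I<u_I^\top x+O^*(\delta)$. But (6) gives $u_I^\top x\le h_I-1/H+O^*(\varepsilon)$, a contradiction.

If the sign is negative, average the inequalities for $y_v^-$ instead. We get $R<-u_I^\top x+O^*(\delta)$, contrary to the choice of $R$.

**(c)** $D_{k+1}=\emptyset$.

The halfspace $\{y:u_0^\top y\le\delta(u_0^\top w_0-1)\}$ contains $2\delta K$, and hence $D_k$. It misses the $p-1$ selected pairs and contains one point of every other pair, so it contains exactly $k$ points. No point of $D_k$ lies in $D_{k+1}$.

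*Step 5: integrality and general position.* Round the coordinates of the points $\pm v+\delta w_v^\pm$ to multiples of $\delta^3$, and add $\omega'(j,j^2,\dots,j^p)^\top$ to the $j$-th point. The determinant that tests $p+1$ points for affine dependence is a polynomial in $\omega'$. Its coefficients are short, and the leading one is a non-zero Vandermonde determinant.

For small $\omega'$ the points are therefore in general position and satisfy (7). Multiply them by $1/\omega'$ and put $\Delta=\delta/\omega'$. Each point has required a bounded number of operations on numbers of $O(\log H)$ bits. $\square$

**Remark 1.** Before Step 5, one may add up to $H$ further points at the origin. They lie in none of the halfspaces used in (a), and they cannot invalidate (b). So (3) remains true for the same $k$, although $D_k$ need no longer be the median set.

Both applications use the polygon
$$\Pi_W=\operatorname{conv}\{(c,c^2):c\in\mathbb Z,\ |c|\le W\},\qquad W\in\mathbb N.$$
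In coordinates $(X,Y)$ it is defined by $Y\le W^2$ and
$$Y-(2c+1)X+c(c+1)\ge0,\qquad c=-W,\dots,W-1.\tag{8}$$
Put $g_c(X,Y)=Y-2cX+c^2$. The inequalities (8) for $c$ and $c-1$ say that
$$g_c(X,Y)\ge|X-c|\quad\text{on }\Pi_W,\qquad |c|<W.\tag{9}$$

## 3 A lower bound on the computation time

**Theorem 1.** *Assume SETH and fix $p\ge3$. There is a constant $c_p$ with the following property. For $n$ points of $\mathbb Z^p$ in general position, with coordinates of at most $c_p\log n$ bits, no algorithm solves any of the following tasks in time $O(n^a)$ with success probability $2/3$.*

1. *Find a point within distance $1$ of $\operatorname{med}\mathcal X$, where $1\le a<e_-$.*
2. *Find a point within distance $n^{-t}\operatorname{diam}M$ of $\operatorname{med}\mathcal X$, where $t$ is fixed and $1\le a<\min\{e_-,t/5\}$.*
3. *For a fixed rational $\kappa\in(0,1/2)$, find the volume of $\mathcal D(\kappa)$ within a factor $1\pm n^{-t}$, or find its barycenter within $n^{-t}\operatorname{diam}\mathcal D(\kappa)$, where again $1\le a<\min\{e_-,t/5\}$.*

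We use the sparsification lemma (Impagliazzo, Paturi and Zane, 2001; Calabro, Impagliazzo and Paturi, 2006). It states that for all $w$ and $\eta>0$ there is a $D$ with the following property. In time $2^{\eta V}V^{O(1)}$, a $w$-CNF formula with $V$ variables can be written as a disjunction of at most $2^{\eta V}$ such formulas, in each of which every variable occurs in at most $D$ clauses.

Fix one of these sparse formulas, $\Phi$. Put $m=\lfloor(p+1)/3\rfloor$ and $b=\lceil\beta V\rceil$, where $\beta>0$ is a small constant chosen last. Below, $O(b)$ hides constants that depend on $p,w,D$ but not on $\beta$, and $V$ is large in terms of $\beta$. Constants that depend on $\beta$, and polynomials in $V$, are then absorbed in factors $2^{O(b)}$.

### 3.1 From formulas to congruences

Storing truth values as residues modulo primes goes back to Stockmeyer and Meyer (1973); see Chen (2018) for its use in geometric lower bounds. Here the residues are arranged so that each clause can be checked from a single value of a polynomial.

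Call a real polynomial $s$ of degree less than $m$ *integral* if $s(0),\dots,s(m-1)$ are integers. Then $s$ is integer-valued on $\mathbb Z$, and $(m-1)!\,s$ has integer coefficients.

A *test* is a triple $(\tau,\mu,\mathcal R)$ with integers $\tau\ge0$ and $\mu\ge1$ and a set $\mathcal R\subset\{0,\dots,\mu-1\}$. An integral $s$ *passes* the test if $s(\tau)\bmod\mu\in\mathcal R$. Put $U=2^{w(b+1)}$.

**Proposition 2.** *In time $2^{O(b)}$ one can compute an integer $N\le2^{V/m+O(b)}$ and a list of tests with $\tau,\mu\le U$, whose length is bounded independently of $V$, such that the following hold.*

- *If some integral $s$ passes all tests, then $\Phi$ is satisfiable.*
- *If $\Phi$ is satisfiable, then some integral $s$ with $0\le s(0),\dots,s(m-1)<N$ passes all tests.*

**Proof:** Color the variables greedily with $Dw$ colors, so that variables in a common clause have different colors. Cut the color classes into groups of at most $mb$ variables. This needs only $J\le V/(mb)+Dw$ groups, a number bounded independently of $V$. Cut group $j$ into blocks $(j,0),\dots,(j,m-1)$ of at most $b$ variables each.

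Choose distinct primes $\ell_1,\dots,\ell_J$ between $2^b$ and $2^{b+1}$. Their product $N$ is at most $2^{V/m+O(b)}$.

An integral $s$ defines an assignment: block $(j,l)$ receives the last binary digits of $s(l)\bmod\ell_j$. By the Chinese remainder theorem, every assignment arises from some $s$ with $0\le s(l)<N$ for all $l<m$.

Let the *type* of a clause be the set of blocks that it meets. The number of types is bounded independently of $V$. The blocks $(j,l)$ of one type have distinct indices $j$, because of the coloring.

Given a type, let $\mu\le U$ be the product of its primes. Choose $0\le\tau<\mu$ with $\tau\equiv l\pmod{\ell_j}$ for each of its blocks $(j,l)$. Since $\ell_j>m$, we have $s(\tau)\equiv s(l)\pmod{\ell_j}$. So $s(\tau)\bmod\mu$ determines all variables in these blocks. Let $\mathcal R$ consist of the residues for which all clauses of this type hold. One such test for each type gives the list. $\square$

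We append the $m$ *trivial tests* $(l,1,\{0\})$, $0\le l<m$, which every integral $s$ passes. Denote the full list by $\mathcal F$, and its members by $f=(\tau_f,\mu_f,\mathcal R_f)$.

### 3.2 From congruences to volumes

To impose a test by linear inequalities we need the square $s(\tau)^2$ as an additional quantity. The number of tests may be far larger than $p$, so the squares cannot have separate coordinates. However, they are all values of the single polynomial $s^2$, which has only $2m-1$ coefficients. This is why $3m-1\le p$ dimensions suffice.

Let $\mathcal T=\{\tau_f:f\in\mathcal F\}\cup\{0,\dots,2m-2\}$. By Lagrange interpolation there is a positive integer $\Lambda=2^{O(b)}$ such that
$$|P(\tau)|\le\Lambda\max_{0\le l\le r}|P(l)|\qquad\bigl(\tau\in\mathcal T,\ \deg P\le r\le2m-2\bigr).\tag{10}$$
Let $q$ be the least positive even integer with $q^{p-1}\ge2\Lambda N$, and put
$$W=Uq^{p-1}\le2^{V/m+O(b)},\qquad\theta=\frac1{4\Lambda}.$$

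A point $x\in\mathbb R^p$ represents polynomials $s$ and $y$ of degrees at most $m-1$ and $2m-2$. Its first $m$ coordinates are $s(l)/W$ for $0\le l<m$. The next $2m-1$ are $y(l)/W^2$ for $0\le l\le2m-2$. Any remaining coordinates are called *spare*.

Let $K_\emptyset$ be the set of points whose spare coordinates lie in $[-1,1]$ and for which
$$(s(\tau),y(\tau))\in\Pi_W\qquad\text{for all }\tau\in\mathcal T.$$
Then $K_\emptyset\subset[-1,1]^p$. For a test $f$ put
$$Z_f=\{r+\mu_fj:\ r\in\mathcal R_f,\ j\in\mathbb Z,\ -q^{p-1}/2\le j<q^{p-1}/2\}\subset[-W/2,W/2].$$
We say that $f$ *cuts* $x\in K_\emptyset$ if $g_c(s(\tau_f),y(\tau_f))<\theta$ for some $c\in Z_f$. By (9), this implies $|s(\tau_f)-c|<\theta$.

For $S\subset\mathcal F$, let $K_S$ be the polytope of points in $K_\emptyset$ that no test in $S$ cuts. Let $E$ be the set of points that every test cuts. By inclusion and exclusion,
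$$\operatorname{vol}E=\sum_{S\subset\mathcal F}(-1)^{\#S}\operatorname{vol}K_S.\tag{11}$$

**Proposition 3.** *If $\Phi$ is unsatisfiable, then $E=\emptyset$. Otherwise $\operatorname{vol}E\ge2^{-(5-2/m)V-O(b)}$.*

**Proof:** Let $x\in E$. The trivial tests give an integral $\bar s$ with $|s(l)-\bar s(l)|<\theta$ for all $l<m$. By (10), for each test $f$ some $c\in Z_f$ satisfies $|\bar s(\tau_f)-c|<\Lambda\theta+\theta\le1/2$. Both numbers are integers, so they are equal. Thus $\bar s$ passes all tests, and $\Phi$ is satisfiable.

Conversely, let $\Phi$ be satisfiable and take $\bar s$ from Proposition 2. Then $|\bar s(\tau)|<\Lambda N$ on $\mathcal T$, so $\bar s(\tau_f)\in Z_f$ for every $f$. Consider the points whose spare coordinates lie in $[-1,1]$ and which satisfy
$$|s(l)-\bar s(l)|\le\frac\theta{4\Lambda}\quad(l<m),\qquad \Bigl|y(l)-s(l)^2-\frac\theta2\Bigr|\le\frac\theta{4\Lambda}\quad(l\le2m-2).$$
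By (10), for every $\tau\in\mathcal T$,
$$|s(\tau)-\bar s(\tau)|\le\theta/4,\qquad\theta/4\le y(\tau)-s(\tau)^2\le3\theta/4.$$
The left side of (8) equals $(X-c)(X-c-1)+Y-X^2$. The product is at least $-\theta/4$ when $X$ is within $\theta/4$ of an integer. Also $y(\tau)\le W^2$. So these points lie in $K_\emptyset$.

For $c=\bar s(\tau_f)$ we have $g_c(s(\tau_f),y(\tau_f))\le\theta^2/16+3\theta/4<\theta$, so the points lie in $E$. By Fubini's theorem their volume is at least $(\theta/(2\Lambda))^{3m-1}W^{-(5m-2)}$, which gives the bound. $\square$

### 3.3 From volumes to medians

We recover volume ratios from barycenters by cutting with a hyperplane, as in Rademacher (2007). Put
$$\varphi(x)=\sum_{\tau\in\mathcal T}\bigl(1-y(\tau)/W^2\bigr),\qquad C=K_\emptyset\cap\{\varphi\le\tfrac12\},\qquad K_S'=K_S\cap\{\varphi\ge\tfrac12\}.$$

Each of these polytopes has a known point at which all its defining inequalities are strict. Take $s=0$, spare coordinates $0$, and a constant polynomial $y$. For $K_S$ and $K_S'$ let $y=W^2/4$. For $C$ let $y=(1-1/(4\#\mathcal T))W^2$.

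**Proposition 4.** *Let $\beta$ be sufficiently small. Given the barycenters of $C$ and of all $K_S$ and $K_S'$, each with error $O(2^{-5V})$, one can decide in time polynomial in $V$ whether $\Phi$ is satisfiable.*

**Proof:** On $C$ we have $y(\tau)\ge W^2/2$ for every $\tau\in\mathcal T$. If a test $f$ cuts a point, then $y(\tau_f)<c^2+2|c|\theta+\theta<W^2/2$, since $|c|\le W/2$. So no test cuts any point of $C$, and $K_S=C\cup K_S'$ for all $S$.

The two parts have disjoint interiors. Hence $\alpha_S=\operatorname{vol}C/\operatorname{vol}K_S$ satisfies
$$\alpha_S=\frac{\varphi(\operatorname{bar}K_S')-\varphi(\operatorname{bar}K_S)}{\varphi(\operatorname{bar}K_S')-\varphi(\operatorname{bar}C)}.\tag{12}$$

The range of $\varphi$ on $C$ is $[0,1/2]$. The distance from the barycenter of a convex body to a supporting hyperplane is at least $1/(p+1)$ of the corresponding width. So the denominator in (12) is at least $1/(2p+2)$.

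Shrinking $K_S$ by the factor $1/(2\#\mathcal T)$ towards a point of $C$ with $\varphi=0$ maps it into $C$. So $\alpha_S\ge(2\#\mathcal T)^{-p}$.

The Lipschitz constant of $\varphi$ is $2^{O(b)}$. By (11) and (12), the approximate barycenters therefore determine
$$\frac{\operatorname{vol}E}{\operatorname{vol}C}=\sum_S\frac{(-1)^{\#S}}{\alpha_S}$$
with error $2^{-5V+O(b)}$. Since $\operatorname{vol}C\le2^p$, Proposition 3 shows that this number is either $0$ or at least $2^{-(5-2/m)V-O(b)}$. For small $\beta$ the two cases can be told apart. $\square$

**Proof of Theorem 1:** Let $e=e_-$ for task 1, and $e=\min\{e_-,t/5\}$ for the other tasks. Suppose that an algorithm with exponent $1\le a<e$ exists. Put $\eta=(1-a/e)/3$. Let $w$ be arbitrary, sparsify with this $\eta$, and consider one resulting formula $\Phi$.

Let $K$ be one of the polytopes $C,K_S,K_S'$. The range of $c$ in (8) splits into $2U$ progressions of length $q^{p-1}$, and each $Z_f$ splits into at most $U$. By (2), $K$ is defined by $F=2^{O(b)}$ quadratic families of range $q$.

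Translate the known interior point to the origin and clear denominators. The families remain quadratic, and their right-hand sides become positive integers.

Let $n$ be an even integer that is at least $\max\{6pFq,\,2^{V/e}\}$ and within a constant factor of this maximum. Since $q\le2^{V/e_-+O(b)}$,
$$2^{V/e}\le n\le2^{V/e+O(b)}.$$
For small $\beta$, Proposition 1 applies with $H=2^{C'V}$, where the integer $C'\ge5$ depends only on $p$. As $V\le e_-\log_2n$, the coordinates of the data have at most $c_p\log n$ bits.

By (3), $\operatorname{med}\mathcal X/\Delta$ is within $O(1/H)$ of $\operatorname{bar}K$, and $\operatorname{diam}M=O(\Delta)$. In task 1 the permitted error is $1\le2^{-5V}\Delta$. In task 2 it is $O(2^{-5V}\Delta)$, because $n^{-t}\le2^{-5V}$. Either way, the algorithm gives $\operatorname{bar}K$ with error $O(2^{-5V})$, and Proposition 4 decides $\Phi$.

For task 3, use Remark 1 to enlarge the sample to a size $n'=O(n)$ with $\lceil\kappa n'\rceil=k$. This is possible for large $n$, as $\kappa<1/2$. Then $\mathcal D(\kappa)$ satisfies (3). Barycenters are used as before. Volumes decide $\Phi$ directly, by (11) and Proposition 3.

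Repeating each call $O(V)$ times and taking coordinatewise medians makes the total failure probability small. The time over all sparse formulas, including the construction of the data, is
$$2^{\eta V+O(b)}\,n^a\le2^{(1-2\eta)V+O(b)}.$$
For small $\beta$ this is $O(2^{(1-\eta)V})$. As $\eta$ does not depend on $w$, this contradicts SETH. $\square$

## 4 A lower bound on the length of the exact median

Lawrence (1991) used projective images of cubes to show that volumes can have very long denominators when the dimension grows. We apply a projective map to the data, in fixed dimension.

**Theorem 2.** *Fix $p\ge3$. For every sufficiently large even $n$ there are $n$ points of $\mathbb Q^p$ in general position, with numerators and denominators of $O(\log n)$ bits, such that some coordinate of their Tukey median has a reduced denominator of $\Omega(n^{e_+}\log n)$ bits.*

**Proof:** *Step 1: many vertices.* Let $r=\lfloor p/2\rfloor$. Let $q$ be the largest even integer with $6p(p+1)q\le n$, and put $W=q^{p-1}/2$. The polytope $K=\Pi_W^{\,r}\times[-1,1]^{p-2r}$ is defined by at most $p+1$ quadratic families of range $q$.

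Move the point $(0,1)$ of each polygon to the origin and apply Proposition 1, with $H$ a large power of $n$. We obtain data $\mathcal X$ whose median set $M$ has a scaled translate $M'$ within Hausdorff distance $W^{-2}$ of $K$.

For integers $c_1,\dots,c_r$ with $|c_j|<W$, take a vertex of $M'$ that minimizes $\sum_jg_{c_j}(X_j,Y_j)$. This function has minimum $0$ on $K$ and Lipschitz constant $O(W)$. By (9), the vertex has $X_j=c_j+O(1/W)$ for all $j$. Different tuples thus give different vertices.

So $M$ has $Z=\Omega(n^{e_+})$ vertices. By (1), each is an intersection of $p$ hyperplanes spanned by data points. Hence $Z\le n^{O(1)}$, and the vertices are rational with $O(\log n)$ bits.

*Step 2: a projective map.* For $c\in\mathbb Z^p$ and an integer $z>\max_j|c^\top x_j|$, let
$$\pi(x)=\frac{z\,x}{z+c^\top x}.$$
On $\operatorname{conv}\mathcal X$ this map is injective and preserves convex hulls and affine independence. So $\pi(\mathcal X)$ is in general position and, by (1), has median set $\pi(M)$.

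The Jacobian of $\pi$ is $(z/(z+c^\top x))^{p+1}$, and $c^\top\pi(x)=z-z^2/(z+c^\top x)$. It follows that
$$c^\top\operatorname{med}\pi(\mathcal X)=z+\frac{z^2}{p+1}\,\frac{G'(z)}{G(z)},\qquad G(z)=\int_M\frac{dx}{(z+c^\top x)^{p+1}}.\tag{13}$$

Triangulate $M$ without new vertices. A simplex $\Sigma$ contributes $\operatorname{vol}\Sigma/\prod_{v}(z+c^\top v)$ to $G$, the product being over its vertices. This follows from the determinant formula for $\operatorname{vol}\pi(\Sigma)$. If the numbers $c^\top v$ are distinct, partial fractions give
$$G(z)=\sum_v\frac{\rho_v}{z+c^\top v},\qquad \rho_v=\sum_{\Sigma\ni v}\frac{\operatorname{vol}\Sigma}{\prod_{v'}c^\top(v'-v)},$$
where $v$ runs over the vertices of $M$ and $v'$ over the other vertices of $\Sigma$.

As a function of $c$, the residue $\rho_v$ is not identically zero, since it is positive when $v$ is the unique minimizer of $c^\top x$ on $M$. The conditions that all $c^\top v$ are distinct and all $\rho_v\ne0$ therefore hold outside the zero set of a non-zero polynomial of degree at most $2Z^2$. Fix $c\in\{0,\dots,2Z^2\}^p$ outside that set.

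*Step 3: primes.* Write $c^\top v=\alpha_v/\beta_v$ in lowest terms, with $\beta_v>0$. Call a prime *bad* if it divides one of the following non-zero integers:

- some $\beta_v$;
- the numerator or denominator of some $\rho_v$;
- some $\alpha_v\beta_{v'}-\alpha_{v'}\beta_v$ with $v\ne v'$.

These integers have $n^{O(1)}$ bits in all. So the number $B$ of bad primes is at most $n^{O(1)}$, and it does not depend on $z$. Call all other primes *good*.

Let $T=n^{C}$ for a large constant $C$, and choose $z$ uniformly from $\{T,\dots,2T-1\}$. The integers $h_v=\beta_vz+\alpha_v$ lie in $[T/2,T^2]$, and
$$G(z)=\sum_v\frac{\rho_v\beta_v}{h_v},\qquad G'(z)=-\sum_v\frac{\rho_v\beta_v^2}{h_v^2}.$$
Suppose that a good prime $\ell$ divides $h_v$ exactly $j\ge1$ times. It divides no other $h_{v'}$. So the $\ell$-adic valuations of $G(z)$ and $G'(z)$ are $-j$ and $-2j$, and $\ell^j$ divides the denominator of $G'(z)/G(z)$. This denominator is therefore a multiple of $\prod_vh_v^\circ$, where $h_v^\circ$ is $h_v$ with its bad prime factors removed.

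A prime power $\ell^j$ divides $h_v$ with probability at most $\ell^{-j}+1/T$, and only powers up to $T^2$ can do so. Hence
$$\mathbb E\log\frac{h_v}{h_v^\circ}\le\sum_{\ell\text{ bad}}\frac{\log\ell}{\ell-1}+\frac{2B\log T}{T}.$$
The sum is at most the corresponding sum over the first $B$ primes. By Mertens' estimate it is $O(\log n)$, with a constant independent of $C$. For large $C$ we get $\mathbb E\log h_v^\circ\ge\frac12\log T$.

So for some $z$ the denominator of $G'(z)/G(z)$ is at least $T^{Z/2}$. By (13), it divides $z^2$ times the product of the denominators of the coordinates of $\operatorname{med}\pi(\mathcal X)$. The data $\pi(\mathcal X)$ have $O(\log n)$ bits per coordinate, and the theorem follows. $\square$

## 5 Algorithms

For comparison we record upper bounds. They combine LMM's enumeration of $(p-1)$-tuples with standard tools, much as in Kaplan et al. (2020), and we claim no novelty for them. Let $n>2p$. The data are rational and in general position, with numerators and denominators of at most $L$ bits.

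**Algorithm 1** (Exact or approximate Tukey median)

**Input:** $x_1,\dots,x_n$, and a tolerance $\epsilon\in(0,1)$ for the approximate version.

**Step 1.** Given $k\le(n+1)/2$, describe $D_k$ as follows. For each $(p-1)$-tuple of observations, project along its affine hull to a plane and sort the other observations by angle. Find all halfspaces that exclude at most $k-1$ observations and whose boundary passes through the tuple and one more observation. Keep at most four of them with the same intersection.

**Step 2.** Find the largest $k$ with $D_k\ne\emptyset$ by bisection and linear programming. From now on work in the affine hull of $M=D_k$.

**Step 3 (exact).** Intersect the halfspaces, triangulate, and add up the volumes and first moments of the simplices.

**Step 3 (approximate).** Enclose $M$ in a parallelepiped of comparable volume. Draw $O(\epsilon^{-2})$ random points from it, and average those that lie in $M$.

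**Output:** The barycenter of $M$, or its estimate.

**Proposition 5.** *The exact median has $O(n^{e_+}L)$ bits. Up to factors polynomial in $L$ and $\log(n/\epsilon)$, the exact version takes expected time $O(n^p+n^{e_+})$, and the approximate version takes expected time $O(n^p+n^{p-1}\epsilon^{-2})$. With probability at least $3/4$, the error of the latter is at most $\epsilon\operatorname{diam}M$.*

**Proof:** Regions with $k>(n+1)/2$ are empty, since a generic hyperplane through a given point contains at most one observation. For the other $k$, the hulls in (1) are full-dimensional, so the halfspaces of Step 1 have intersection $D_k$. A finitely generated planar cone is generated by at most four of its generators, so four halfspaces per tuple suffice. Step 1 thus takes $O(n^p\log n)$ operations and keeps $O(n^{p-1})$ halfspaces. Each linear program takes expected linear time (Seidel, 1991).

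In the exact version, relax the right-hand sides by generic symbolic amounts, so that the polytope is simple. It can be constructed, and triangulated into $O(n^{e_+})$ simplices, within the stated time (Clarkson and Shor, 1989). Volume and first moments are continuous, so we evaluate them with the perturbation set to zero. Each simplex contributes fractions of $O(L)$ bits. Adding them along a balanced tree with fast multiplication gives the bounds on length and time.

In the approximate version, start with one point of $M$. Repeatedly choose an affine function that vanishes at the points chosen so far but not on all of $M$, and add a point of $M$ where its absolute value is largest. The resulting slabs form a parallelepiped that contains $M$. Its volume is at most $2^pp!$ times that of the simplex on the chosen points.

Each sample therefore falls in $M$ with probability bounded below, and testing it takes $O(n^{p-1})$ operations. Sampling from a grid of relative mesh $O(\epsilon)$ causes a bias $O(\epsilon\operatorname{diam}M)$, by convexity. With suitable constants, Chebyshev's inequality gives the error bound. $\square$

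For $p\ge4$ we have $e_+>p$. So for data with $O(\log n)$-bit rational coordinates, Theorem 2 shows that the exact version is worst-case optimal up to logarithmic factors.

For $t>0$, let $a(p,t)$ be the infimum of the exponents $a\ge1$ for which some algorithm, running in time $n^aL^{O(1)}$, attains error $n^{-t}\operatorname{diam}M$ with probability $2/3$ on all rational data in general position.

**Corollary 1.** *Assume SETH. For $p\ge3$,*
$$\min\{t/5,\ e_-\}\le a(p,t)\le\min\{p+2t,\ \max(p,e_+)\}.$$
*In particular, $a(5,t)=8$ for $t\ge40$, and*
$$\tfrac16\min\{t,p^2\}\le a(p,t)\le3\min\{t,p^2\}\qquad\text{for all }t\ge p.$$

**Proof:** Combine Theorem 1 and Proposition 5, and use $p^2/6\le e_-$ and $\max(p,e_+)\le p^2/2$. $\square$

## 6 Concluding remarks

Taking the barycenter of the median set looks like a mere convention for breaking ties. In the worst case and under SETH, it is the dominant cost from dimension five on. For $p=5$, a deepest point costs $O(n^4)$, while the barycenter, to the precision of the data, costs $n^{8\pm o(1)}$. For relative error $n^{-t}$ with $t\ge p$, the better of random sampling and constructing the region is optimal up to an absolute constant factor in the exponent.

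The quadratic order needs less than SETH. The proof of Theorem 1 turns an exponent $a\ge1$ for task 1 into a 3-SAT algorithm with running time $2^{(a/e_-+\eta)V}$, for every $\eta>0$. So the weaker assumption that randomized algorithms for 3-SAT need exponential time already gives $a=\Omega(p^2)$.

The optimal exponent for task 1 remains open for $p=4$ and for $p\ge6$. Under SETH it lies between $e_-$ and $e_+$, which are asymptotically $p^2/3$ and $p^2/2$. For $p=3$ the lower bound $2$ agrees with the exponent of Oh and Ahn (2019), who count arithmetic operations at unit cost.

All lower bounds concern the worst case. The hard data are in general position but close to degenerate, and the constant $c_p$ is large. The results do not rule out much faster computation on samples from smooth distributions.
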